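# A Klee–Minty Barrier for Extrapolated Parallel Projections under Greedy or Preassigned Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Extrapolated relaxations are credited with curing the "angle problem" of projection methods. We ask how many iterations remain necessary when the projections are exact and the relaxations are chosen with hindsight in the whole extrapolated range $]0,2L_n]$. For hyperplanes in $\mathbb R^D$, $D$ iterations suffice. Half-spaces behave very differently. Call an orbit greedy if the weighted mean squared distance to the selected sets is always at least a fixed fraction of the largest squared distance, as in Pierra's method. For every even $D$, we construct $7D/2+6$ half-spaces and a starting point from which every greedy orbit needs $2^D$ iterations to cover more than 1% of the distance to the solution set. For fixed even $D$ and $m$ half-spaces, the worst-case length of the shortest greedy orbit is of exact order $m^{D/2}$. Exponential bounds are also proved for preassigned or random blocks with weights bounded away from zero, for all orbits on a polyhedron and a half-space, and for greedy orbits on $D$ explicit conic constraints with one-digit coefficients. The polyhedral examples have coefficients with exponentially many digits. For half-spaces, some restriction on the control is necessary, even with equal weights.**

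## I. Introduction

In set theoretic image recovery, each piece of information about the unknown image confines it to a closed and convex set $S_i$, and an estimate is obtained by solving

$$\text{Find } a^\star\in S=\bigcap_{i\in I}S_i. \tag{1}$$

Half-spaces are particularly common, since they express amplitude constraints and bounds on the noise.

Classical projection methods for (1) are slow when the sets meet at a small angle. The extrapolated method of parallel subgradient projections (EMOPSP) of Combettes [6], which extends the method of Pierra [24], addresses this angle problem with long steps. When the projections $P_i$ are exact, it selects a block $I_n\subset I$ and convex weights $(w_{i,n})_{i\in I_n}$, and sets

$$a_{n+1}=a_n+\lambda_n\Big(\sum_{i\in I_n}w_{i,n}P_i(a_n)-a_n\Big). \tag{2}$$

The relaxation $\lambda_n$ may approach $2L_n$, where

$$L_n=\frac{\sum_{i\in I_n}w_{i,n}\|P_i(a_n)-a_n\|^2}{\big\|\sum_{i\in I_n}w_{i,n}P_i(a_n)-a_n\big\|^2}. \tag{3}$$

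The experiments of [6] show large gains. They also show that the orbits zig-zag, and that the best relaxation strategy varies from one problem to another. This raises the following question. *Is the remaining inefficiency due to our not knowing the right relaxations, or would it persist if they were chosen with hindsight?*

We show that it persists. In $\mathbb R^D$, with exact projections and arbitrary relaxations in $]0,2L_n]$, the results are as follows.

- Under greedy control, which includes Pierra's method, $O(D)$ half-spaces can force $2^D$ iterations ($D$ even). For fixed even $D$ and $m$ half-spaces, the worst case is of exact order $m^{D/2}$.
- If the blocks are preassigned or random and the weights are bounded away from zero, $O(D^2)$ half-spaces can force exponentially many iterations.
- For one polyhedron and one half-space, an exponential bound holds for all blocks and all weights.
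- Under greedy control, an exponential bound holds for an explicit family of conic constraints with one-digit coefficients.

For half-spaces, the obstacle lies in the control: we also show that $D$ iterations with equal weights suffice if the blocks are tailored to the problem.

Section II fixes the notation and Section III reviews earlier work. Section IV develops the mechanism behind the lower bounds. The main results are stated in Section V, and the explicit example in Section VI. Section VII concludes the paper. All proofs are in Appendix A, and acronyms are listed in Appendix B.

## II. Preliminaries

### A. General Notations

The image space is $\Xi=\mathbb R^D$, with scalar product $\langle\cdot\mid\cdot\rangle$, norm $\|\cdot\|$, and distance $d$. $B(a,\rho)$ is the closed ball of center $a$ and radius $\rho$. The projection onto a nonempty closed and convex set $A$ satisfies

$$(\forall a\in\Xi)(\forall c\in A)\quad\langle a-P_A(a)\mid c-P_A(a)\rangle\le0. \tag{4}$$

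When $S_i$ is a half-space, we write $S_i=\{a\mid g_i(a)\le0\}$, where $g_i(a)=\langle a\mid b_i\rangle-\kappa_i$ and $\|b_i\|=1$. Then $P_i(a)=a-\max\{g_i(a),0\}b_i$, which is also the subgradient projection of [6].

### B. Polyhedra

Let $Y\ne\varnothing$ be the intersection of half-spaces $Y_1,\dots,Y_T$ of $\mathbb R^h$. We shall use two classical facts.

- *Hoffman's bound* [12]: there exists $H\ge1$ such that
$$(\forall y\in\mathbb R^h)\quad d(y,Y)\le H\max_{1\le t\le T}d(y,Y_t). \tag{5}$$
- *The upper bound theorem* [17], in asymptotic form: $Y$ has at most $C\,T^{\lfloor h/2\rfloor}$ faces, where $C$ depends only on $h$. The unbounded case follows by intersecting $Y$ with a large simplex.

### C. Assumptions and Definitions

Throughout, $I=\{1,\dots,m\}$, the sets $S_i$ are closed and convex, and $S\neq\varnothing$. The sets need not be distinct. The infeasibility of a point $a$ is measured by $\nu(a)=\max_{i\in I}d(a,S_i)$.

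An *orbit* is a sequence generated by (2) with

$$\varnothing\ne I_n\subset I,\quad w_{i,n}\ge0,\quad\sum_{i\in I_n}w_{i,n}=1,\quad0<\lambda_n\le2L_n. \tag{6}$$

Since $S\ne\varnothing$, the denominator in (3) vanishes only when the numerator does, and we then set $L_n=1$. The parameters may depend on the problem in any way. In [6] it is also required that, for some $\delta>0$,

$$i\in I_n\text{ and }a_n\notin S_i\quad\Rightarrow\quad w_{i,n}\ge\delta. \tag{7}$$

We assume (7) only where stated.

Let $\delta\in\,]0,1]$ and $J\subset I$. Iteration $n$ is *$\delta$-greedy in $J$* if $I_n\subset J$ and

$$\sum_{i\in I_n}w_{i,n}d(a_n,S_i)^2\ge\delta\max_{i\in J}d(a_n,S_i)^2. \tag{8}$$

If $J=I$, it is simply called *$\delta$-greedy*. An orbit is $\delta$-greedy if all its iterations are. Under (7), every iteration is $\delta$-greedy in its own block, and it is $\delta$-greedy as soon as the block contains a remotest set.

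Finally, an orbit *stalls until $N$* if $a_0\notin S$ and

$$(\forall n<N)\quad\|a_n-a_0\|\le d(a_0,S)/100. \tag{9}$$

Such an orbit needs at least $N$ iterations to reduce its distance to $S$ by more than 1%.

## III. Extrapolation and the Angle Problem

### A. The Relaxation Method

The method of Agmon [1] and of Motzkin and Schoenberg [19] takes a relaxed projection onto a remotest half-space. It is therefore $1$-greedy. Goffin [10] and Telgen [25] showed that its iteration count is not polynomial in the length of the data. These results concern one set per iteration, for which $L_n=1$, and leave open what extrapolation can do.

### B. Extrapolated Methods

Extrapolation goes back to Merzlyakov [18] and Pierra [24]. Block versions appear in [6] and [15], and numerical evidence for linear inequalities is collected in [5]. Linear convergence rates are known for randomized and sampled variants [7], [21], [26]. They involve regularity constants such as $H$ in (5), and hence the angles between the sets.

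Pierra's extrapolated parallel projection method (EPPM) uses static control, $I_n=I$, and fixed weights $w_i>0$. It is $\delta$-greedy with $\delta=\min_iw_i$. It is also the gradient method with stepsizes $\lambda_n$ for the proximity function

$$\Phi(a)=\frac12\sum_{i\in I}w_id(a,S_i)^2. \tag{10}$$

### C. Lower Bounds for Stepsizes

The classical lower bounds obtained from quadratic functions [22] hold for all stepsizes, but only while the number of iterations is below the dimension. The sharp bound of Jeong and Hong [13] concerns schedules fixed in advance, and adaptive stepsizes circumvent it [8]. In our question the problem is fixed first, the relaxations are chosen afterwards, and the number of iterations may far exceed the dimension. We know of no earlier lower bound for (2) in this regime.

### D. Discussion

Two examples suggest that hindsight should be very powerful.

First, take two half-planes with $\kappa_1=\kappa_2=0$ and normals $(\pm\cos\alpha,\sin\alpha)$, where $0<\alpha<\pi/4$. Start EPPM at $a_0=(1,1)$ with equal weights. The relaxation $\lambda_0=2/(\cos^2\alpha+\sin\alpha\cos\alpha)\le L_0=2$ gives $a_1=(0,1-\tan\alpha)$. Then $\lambda_1=L_1=1/\sin^2\alpha$ gives $a_2=0\in S$. Two iterations suffice, however small $\alpha$ is.

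Second, suppose that the sets are hyperplanes. Then $\Phi$ is quadratic and $1/L_n$ is a Rayleigh quotient of its Hessian. Use as relaxations the reciprocals of the nonzero eigenvalues, starting from the largest eigenvalue. This classical choice removes one eigencomponent per iteration and keeps $\lambda_n\le L_n$, so that EPPM terminates in at most $D$ iterations.

One might therefore expect a bound polynomial in $D$ and $m$ for half-spaces. We shall see that there is none.

## IV. Staircases

### A. The Length of an Extrapolated Step

Although $L_n$ can be arbitrarily large, a step cannot be much longer than the distance to a markedly less infeasible point.

*Proposition 1:* Consider iteration $n$ of an orbit, and put $\rho_i=d(a_n,S_i)$ and $u_i=\lambda_nw_{i,n}\rho_i$. If $c\in\Xi$ satisfies

$$\sum_{i\in I_n}u_i\,d(c,S_i)\le\frac12\sum_{i\in I_n}u_i\rho_i, \tag{11}$$

then

$$\|a_{n+1}-a_n\|\le4\|a_n-c\|. \tag{12}$$

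Condition (11) holds in each of the following cases:

1) $c\in\bigcap_{i\in I_n}S_i$;
2) the iteration is $\delta$-greedy and $\nu(c)\le\sqrt\delta\,\nu(a_n)/2$. □

### B. Staircase Formulations

Proposition 1 suggests looking for problems in which the least infeasibility available in $B(0,\theta)$ decays like $1/\theta$ over many scales. An orbit should then have to visit these scales one at a time.

Given $\gamma\ge1$ and $\delta\in\,]0,1]$, put

$$q=(500\gamma^2)^2/\delta,\qquad\theta_0=1,\qquad\theta_j=q^{\,j-1/2}\quad(j\ge1). \tag{13}$$

The family $(S_i)_{i\in I}$ is an *$(N,\gamma,\delta)$-staircase* if there exist $\eta>0$ and points $c_1,\dots,c_N$ such that

$$\|c_j\|\le\gamma\theta_j\quad\text{and}\quad\nu(c_j)\le\eta/\theta_j\qquad(1\le j\le N) \tag{14}$$

and

$$(\forall a\in\Xi)\quad\Big(\|a\|+\frac{\nu(a)}\eta\Big)\Big(\frac1{\theta_N}+\frac{3\nu(a)}\eta\Big)\ge\frac1\gamma. \tag{15}$$

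*Proposition 2:* Consider an orbit with $a_0=0$ on an $(N,\gamma,\delta)$-staircase. Suppose that, for each $n\le N-2$, inequality (12) holds either

1) for some $c\in B(0,\gamma\theta_1)$, or
2) for every $c$ such that $\nu(c)\le\sqrt\delta\,\nu(a_n)/2$.

Then the orbit stalls until $N$. In particular, every $\delta$-greedy orbit with $a_0=0$ does. □

### C. A Folded Hyperbola

To obtain many stairs from few inequalities, we approximate the hyperbola $\tau v=1$ by the planar shadow of a polyhedron. Each pair of variables folds an arc of the hyperbola onto an arc that is $M$ times shorter on a logarithmic scale.

The folding idea is that of Ben-Tal and Nemirovski for the disk [4]; see also [14]. The resulting polyhedron is a relative of the Klee–Minty cube [16] and of the deformed products of [3]. Doubly exponential coefficients were used against interior point methods in [2].

Fix integers $k\ge1$ and $M\ge2$, and $\delta\in\,]0,1]$. Put $N=M^k$ and $\gamma=4^k$, define $q$ and $\theta_j$ by (13), and let

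$$Q_l=q^{M^l},\qquad\tau_0=q^{1/2},\qquad v_0=q^{-1/2}.$$

Let $Z$ be the set of points $z=(\tau_1,v_1,\dots,\tau_k,v_k)\in\mathbb R^{2k}$ such that, for $1\le l\le k$ and $0\le p\le M$,

$$\tau_l\ge1,\qquad v_l\ge\frac1{Q_l},\qquad Q_{l-1}^{-p}\tau_l+Q_{l-1}^{p}v_l\ge\begin{cases}\tau_{l-1}&\text{if $p$ is even,}\\Q_{l-1}v_{l-1}&\text{if $p$ is odd.}\end{cases} \tag{16}$$

These are $k(M+3)$ linear inequalities.

*Proposition 3:* Every $z\in Z$ satisfies $\tau_kv_k\ge1/\gamma$. For each $j\in\{1,\dots,N\}$, $Z$ contains a point $z_j$ with $\tau_k=\theta_j$, $v_k=1/\theta_j$, and $\|z_j\|\le\sqrt{2k}\,\theta_j$. □

### D. Weak Constraints

It remains to impose $v_k\le1/\theta_N$ in such a way that violating it contributes little to $\nu$. Distances are unaffected by rescaling an inequality, so we use a narrow wedge instead.

Let $Y\subset\mathbb R^h$ be the intersection of half-spaces $Y_1,\dots,Y_T$, and let $f=\max_pf_p$ be a maximum of finitely many affine functions. Suppose that there are points $y_1,\dots,y_N\in Y$ such that

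$$\|y_j\|\le\gamma\theta_j,\qquad f(y_j)\le1/\theta_j,\qquad(\forall y\in Y)\ \ \|y\|f(y)\ge1/\gamma. \tag{17}$$

Let $r\ge1$, and let $e_0,\dots,e_r$ be unit vectors of $\mathbb R^r$ with mutual scalar products $-1/r$. Their sum is $0$.

*Proposition 4:* For some $\eta\in\,]0,1]$, the half-spaces $Y_t\times\mathbb R^r$, together with the half-spaces

$$K_{p,\ell}=\{(y,s)\mid\langle s\mid e_\ell\rangle+\eta(f_p(y)-1/\theta_N)\le0\}\qquad(0\le\ell\le r), \tag{18}$$

have a common point and form an $(N,\gamma,\delta)$-staircase in $\mathbb R^{h+r}$. □

## V. Iteration Counts under Arbitrary Relaxations

### A. Greedy Control

*Theorem 1:* Let $k\ge1$, $M\ge2$, and $\delta\in\,]0,1]$. There exist $(k+1)(M+3)-1$ half-spaces of $\mathbb R^{2k}$, with nonempty intersection, on which every $\delta$-greedy orbit with $a_0=0$ stalls until $M^k$. □

With $M=4$ and $D=2k$, we obtain $7D/2+6$ half-spaces that require $2^D$ iterations. The half-spaces depend on $\delta$, but their number does not. Hence $\delta$ may be any positive function of $D$ and $m$.

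The theorem covers EPPM with every relaxation strategy allowed by (6), including the centering technique of [6] and [24]. It also covers the following:

- static control with variable weights satisfying (7);
- blocks made of the most violated sets, with weights satisfying (7);
- weights proportional to a positive power of the distances.

In the opposite direction, the classical steepest descent method for piecewise affine functions [11, Ch. VIII] yields a bound free of angles.

*Proposition 5:* Let the sets be $m$ half-spaces of $\mathbb R^D$. From every $a_0$, some $1$-greedy orbit with $\lambda_n\le L_n$ reaches $S$ in at most $\min\{2^m,C_Dm^{\lceil D/2\rceil}\}$ iterations, where $C_D$ depends only on $D$. □

Let $\Gamma_\delta(D,m)$ be the number of iterations in a shortest $\delta$-greedy orbit from $a_0$ to $S$, maximized over all $a_0$ and all consistent families of $m$ half-spaces of $\mathbb R^D$.

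*Corollary 1:* If $D=2k$ and $m\ge5(k+1)$, then, for every $\delta\in\,]0,1]$,

$$\Big(\Big\lfloor\frac m{k+1}\Big\rfloor-3\Big)^k\le\Gamma_\delta(D,m)\le C_Dm^k. \tag{19}$$

Thus, for fixed even $D$, $\Gamma_\delta(D,m)$ is of exact order $m^{D/2}$, uniformly in $\delta$. □

Extrapolation with hindsight therefore does remove the angles from the iteration count. Under greedy control, however, the count that remains has the same order as the largest number of vertices of a polytope with $m$ facets in $\mathbb R^D$.

### B. Preassigned and Random Control

A control can avoid Theorem 1 by ignoring the remotest sets. The next result shows that this does not help unless the blocks are picked from a very large supply. A *catalog* is a collection of nonempty subsets of $I$.

*Theorem 2:* Let $k\ge1$, $M\ge2$, $\delta\in\,]0,1]$, and $m=5k^2M^3$. Let $\mathcal C$ be a catalog with fewer than $M^k$ members. There exist $m$ half-spaces of $\mathbb R^{3k}$, with nonempty intersection, that have the following property. An orbit with $a_0=0$ stalls until $M^k$ whenever each of its first $M^k-1$ iterations is $\delta$-greedy in some member of $\mathcal C\cup\{I\}$.

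If $\mathcal C$ is random, with a given distribution, there is a deterministic family of half-spaces for which this property holds with probability at least $1-1/M$. □

With $M=2$ and $D=3k$, we obtain $2^{D/3}$ iterations on fewer than $5D^2$ half-spaces. The member of the catalog used at each iteration may itself be chosen with hindsight. Under (7), the theorem applies to the following controls:

- any sequence $(I_n)_{n\ge0}$ fixed in advance, whether cyclic, admissible, or chaotic in the sense of [6];
- random blocks drawn independently of the data;
- rules that draw a random sample and keep its most violated sets, as in [7];
- for large $k$, the rule of [6, Sec. VI-C], which adds a run of consecutive violated sets to two fixed sets and needs a catalog of at most $m^2$ members.

### C. Two Sets

If the inequalities (16) are handled as a single set, no hypothesis on the blocks or the weights is needed.

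*Theorem 3:* Let $k\ge1$ and $M\ge2$. In $\mathbb R^{2k}$ there exist a polyhedron $S_1$, defined by $k(M+3)$ inequalities, and a half-space $S_2$ meeting it, such that every orbit with $a_0=0$ stalls until $M^k$. □

### D. Unrestricted Control

For half-spaces, the hypotheses on the control in Theorems 1 and 2 cannot be dropped, even if the weights are required to be equal.

*Proposition 6:* Let the sets be half-spaces of $\mathbb R^D$. From every $a_0$, some orbit with

$$\operatorname{card}I_n\le D,\qquad w_{i,n}=1/\operatorname{card}I_n,\qquad0<\lambda_n\le L_n$$

reaches $P_S(a_0)$ in at most $D$ iterations. There are problems on which no orbit reaches $S$ in fewer than $D$ iterations. □

The orbit is built backwards from $P_S(a_0)$, using the fixed point argument for market equilibria [9]. Like the bound on the circuit diameter of polyhedra in [20], this is an existence statement and not a solution method. No uniform positive lower bound on the relaxations is asserted.

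## VI. An Explicit Example

### A. A Family of Conic Constraints

The coefficients in (16) have exponentially many digits. With curved sets, the same range of scales can be produced by repeated squaring, as in Khachiyan's example in semidefinite programming (see [23]).

Let $D=k+1\ge3$, write $a=(x_1,\dots,x_k,v)$, and consider the $D$ closed and convex sets

$$\begin{cases}S_1=\{a\mid4v\le x_1\},\\S_i=\{a\mid x_{i-1}^2\le vx_i,\ v\ge0,\ x_i\ge0\}\qquad(2\le i\le k),\\S_{k+1}=\{a\mid1\le vx_k,\ v\ge0\}.\end{cases} \tag{20}$$

*Theorem 4:* The sets (20) have a common point. For every $\delta\in\,]0,1]$, every $\delta$-greedy orbit with $a_0=0$ stalls until

$$N=\left\lfloor\frac{2^{D-3}}{26+\log_2(1/\delta)}\right\rfloor. \tag{21}$$

□

For EPPM with equal weights, one can take $\delta=1/D$.

### B. Remarks

Theorems 1–3 exclude iteration bounds that are polynomial in the dimension and the number of inequalities. They do not exclude bounds that are polynomial in the length of the data. Theorem 4 does, but its sets are not all half-spaces.

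The weights in Proposition 5 are chosen freely. Hence Corollary 1 is sharp for the class of greedy orbits, whereas for EPPM with fixed weights we prove only the lower bound. For odd $D$, our bounds on $\Gamma_\delta(D,m)$ have orders $m^{(D-1)/2}$ and $m^{(D+1)/2}$, and we leave this gap open.

## VII. Conclusion

We have studied what extrapolated relaxations can achieve when they are chosen with full knowledge of the problem. For hyperplanes they give termination in $D$ iterations. For half-spaces, exponentially many iterations can be necessary under greedy control, and also under preassigned control with weights bounded away from zero. For greedy control in a fixed even dimension, the worst case has exact order $m^{D/2}$. Since suitably chosen blocks solve the same problems in $D$ iterations, the freedom to vary the blocks in EMOPSP gives it a capability that no tuning of the relaxations can replace.

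## Appendix A
## Proofs

*Proof of Proposition 1:* Put $\Delta=a_n-a_{n+1}=\lambda_n\sum_iw_{i,n}(a_n-P_i(a_n))$, where all sums run over $I_n$. By (3) and (6),

$$\|\Delta\|^2=\frac{\lambda_n}{L_n}\sum_iu_i\rho_i\le2\sum_iu_i\rho_i. \tag{A1}$$

Write $a_n-c=(a_n-P_i(a_n))+(P_i(a_n)-P_i(c))+(P_i(c)-c)$. Then (4) and the Cauchy–Schwarz inequality give

$$\langle a_n-c\mid a_n-P_i(a_n)\rangle\ge\rho_i\big(\rho_i-d(c,S_i)\big).$$

Hence, by (11) and (A1),

$$\|a_n-c\|\,\|\Delta\|\ge\sum_iu_i\big(\rho_i-d(c,S_i)\big)\ge\frac12\sum_iu_i\rho_i\ge\frac{\|\Delta\|^2}4,$$

which proves (12).

In case 1), the left side of (11) vanishes. In case 2), put $\sigma=(\sum_iw_{i,n}\rho_i^2)^{1/2}$. Then $\sum_iu_i\le\lambda_n\sigma$, and (8) gives $\nu(c)\le\sigma/2$. The left side of (11) is thus at most $\lambda_n\sigma^2/2$, which is its right side. ◊

*Proof of Proposition 2:* Note that $\theta_{n+1}\ge\sqrt q\,\theta_n$ and $\sqrt q=500\gamma^2/\sqrt\delta$. We show by induction that

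$$\|a_n\|\le5\gamma\theta_n\qquad(0\le n\le N-1). \tag{A2}$$

This holds for $n=0$. Suppose that it holds for some $n\le N-2$. We claim that

$$\nu(a_n)\ge\frac\eta{36\gamma^2\theta_n}. \tag{A3}$$

If not, then at $a=a_n$ the first factor in (15) is at most $6\gamma\theta_n$, while the second is less than

$$\frac1{\sqrt q\,\theta_n}+\frac1{12\gamma^2\theta_n}\le\frac1{6\gamma^2\theta_n}.$$

This contradicts (15), and (A3) follows.

By (14) and (A3),

$$\nu(c_{n+1})\le\frac\eta{\sqrt q\,\theta_n}\le\frac{36\gamma^2}{\sqrt q}\,\nu(a_n)\le\frac{\sqrt\delta}2\,\nu(a_n).$$

Under either hypothesis, (12) therefore holds for some $c$ with $\|c\|\le\gamma\theta_{n+1}$. Consequently,

$$\|a_{n+1}\|\le5\|a_n\|+4\|c\|\le25\gamma\theta_n+4\gamma\theta_{n+1}\le5\gamma\theta_{n+1}.$$

This proves (A2).

Applying (15) to the points of $S$ gives $d(0,S)\ge\theta_N/\gamma>0$. For $n<N$ we conclude that

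$$\|a_n\|\le\frac{5\gamma\theta_N}{\sqrt q}\le\frac{5\gamma^2}{\sqrt q}\,d(0,S)\le\frac{d(0,S)}{100}.$$

The last assertion follows from Proposition 1. ◊

*Proof of Proposition 3:* Let $z\in Z$. All its coordinates are positive. Since $\tau_0v_0=1$, the first assertion will follow from

$$\tau_lv_l\ge\min\{1,\tau_{l-1}v_{l-1}/4\}\qquad(1\le l\le k). \tag{A4}$$

Put $Q=Q_{l-1}$ and $\beta=\sqrt{\tau_l/v_l}$. If $\beta<1$, then $\tau_lv_l>\tau_l^2\ge1$. If $\beta>Q^M=Q_l$, then $\tau_lv_l=\beta^2v_l^2>1$.

Otherwise, choose $p\in\{0,\dots,M-1\}$ with $Q^p\le\beta\le Q^{p+1}$. The left sides of the inequalities with indices $p$ and $p+1$ in (16) are at most $2Q^{-p}\tau_l$ and $2Q^{p+1}v_l$, respectively. One of these indices is even and the other is odd. Multiplying the two inequalities gives $4Q\tau_lv_l\ge Q\tau_{l-1}v_{l-1}$, which proves (A4).

Now fix $j$. Put $\xi_k=j-1/2$ and, for $l=k,\dots,1$, let $\xi_{l-1}$ be the distance from $\xi_l$ to $2M^{l-1}\mathbb Z$. Then

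$$\xi_l\in\mathbb Z+\tfrac12,\qquad0<\xi_l<M^l,\qquad\xi_{l-1}\le\xi_l.$$

In particular, $\xi_0=1/2$. Define $z_j$ by $\tau_l=q^{\xi_l}$ and $v_l=q^{-\xi_l}$. For $l=0$ these formulas agree with the constants $\tau_0$ and $v_0$.

The first two inequalities in (16) clearly hold. The left side of the third is at least $q^{|\xi_l-pM^{l-1}|}$. For even $p$, the exponent is at least $\xi_{l-1}$. For odd $p$, it is at least $M^{l-1}-\xi_{l-1}$ by the triangle inequality. Hence $z_j\in Z$. No coordinate of $z_j$ exceeds $\tau_k=\theta_j$, which gives the bound on its norm. ◊

*Proof of Proposition 4:* Take $H$ from (5), let $V\ge1$ bound the norms of the gradients of the $f_p$, and put $\eta=1/(HV)$. The normal vector $(\eta\nabla f_p,e_\ell)$ in (18) then has norm between $1$ and $\sqrt2$. By (17), the points $c_j=(y_j,0)$ satisfy (14), and $c_N$ lies in all the half-spaces.

Let $a=(y,s)$ and $\nu=\nu(a)$. For all $p$ and $\ell$,

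$$\langle s\mid e_\ell\rangle+\eta(f_p(y)-1/\theta_N)\le\sqrt2\,\nu.$$

Averaging over $\ell$ and maximizing over $p$ gives $f(y)\le1/\theta_N+\sqrt2\,\nu/\eta$. By (5), the point $y'=P_Y(y)$ satisfies $\|y'-y\|\le H\nu$. Therefore

$$\|y'\|\le\|a\|+\nu/\eta\qquad\text{and}\qquad f(y')\le f(y)+VH\nu\le1/\theta_N+3\nu/\eta.$$

Since $\|y'\|f(y')\ge1/\gamma$, we obtain (15). ◊

*Proof of Theorem 1:* Write $z=(y,v_k)$ with $y\in\mathbb R^{2k-1}$. Exactly $M+2$ of the inequalities (16) involve $v_k$, and each of them can be written as $v_k\ge f_p(y)$ with $f_p$ affine. Let $Y$ be defined by the other $k(M+3)-(M+2)$ inequalities, and put $f=\max_pf_p$.

For $y\in Y$ we have $(y,f(y))\in Z$. Proposition 3 thus yields (17), where $y_j$ consists of the first $2k-1$ coordinates of $z_j$. Proposition 4 with $r=1$ now provides an $(M^k,\gamma,\delta)$-staircase in $\mathbb R^{2k}$. The number of its half-spaces is

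$$k(M+3)-(M+2)+2(M+2)=(k+1)(M+3)-1.$$

Proposition 2 completes the proof. ◊

*Proof of Proposition 5:* Put $g=\max_ig_i$ and $A(a)=\{i\mid g_i(a)=g(a)\}$. Suppose that $g(a_n)>0$. Take $I_n=A(a_n)$, and choose the weights so that $t_n=\sum_iw_{i,n}b_i$ is the point of least norm in the convex hull of $(b_i)_{i\in I_n}$.

For $c\in S$ we have $\langle a_n-c\mid t_n\rangle\ge g(a_n)>0$, so $t_n\ne0$. By (4), $\langle b_i\mid t_n\rangle\ge\|t_n\|^2$ for $i\in I_n$, with equality when $w_{i,n}>0$. Hence the convex piecewise affine function

$$\varphi(\sigma)=g(a_n-\sigma t_n)-g(a_n)+\sigma\|t_n\|^2$$

is nonnegative and vanishes for small $\sigma\ge0$.

Let $\sigma_n>0$ be its largest zero in $[0,g(a_n)/\|t_n\|^2]$, and put $a_{n+1}=a_n-\sigma_nt_n$. This is a $1$-greedy iteration, with

$$\lambda_n=\sigma_n/g(a_n)\le1/\|t_n\|^2=L_n.$$

Suppose that $a_{n+1}\notin S$. Then $\sigma_n<g(a_n)/\|t_n\|^2$, so the right derivative of $\varphi$ at $\sigma_n$ is positive. Thus some $j\in A(a_{n+1})$ satisfies $\langle b_j\mid t_n\rangle<\|t_n\|^2$. Moreover, $A(a_{n+1})$ contains every $i$ with $w_{i,n}>0$. It follows that $t_n$ lies in the convex hull of $(b_i)_{i\in A(a_{n+1})}$ and is not its point of least norm. Hence $\|t_{n+1}\|<\|t_n\|$.

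Since $t_n$ depends only on $A(a_n)$, the sets $A(a_n)$ are pairwise distinct until $S$ is reached. There are at most $2^m$ of them. They also determine distinct faces of the polyhedron

$$\{(a,\xi)\in\mathbb R^{D+1}\mid(\forall i\in I)\ g_i(a)\le\xi\},$$

which has at most $C_Dm^{\lfloor(D+1)/2\rfloor}$ faces by the upper bound theorem. ◊

*Proof of Corollary 1:* Apply Theorem 1 with $M=\lfloor m/(k+1)\rfloor-3\ge2$, and repeat one half-space until there are $m$. Repetition changes neither $\nu$ nor $S$, so the family remains a staircase. The upper bound follows from Proposition 5, since a $1$-greedy orbit is $\delta$-greedy. ◊

*Proof of Theorem 2:* By Proposition 3, we may apply Proposition 4 with $Y=Z$, the single function $f=v_k$, and $r=k$. This gives an $(M^k,\gamma,\delta)$-staircase in $\mathbb R^{3k}$. It consists of $T=k(M+3)\le2.5kM$ half-spaces coming from (16), and of $k+1$ half-spaces $K_0,\dots,K_k$ of the form (18).

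We distribute these sets at random over $I$, independently of $\mathcal C$. Choose distinct indices $i_0,\dots,i_k$ uniformly, and set $S_{i_\ell}=K_\ell$. To each remaining index assign one of the other $T$ half-spaces, uniformly and independently.

Call $J\subset I$ *complete* if all $T+k+1$ half-spaces occur in $(S_i)_{i\in J}$. Call it *bad* if it contains $i_0,\dots,i_k$ and is not complete. We claim that, for every fixed $J$,

$$\mathsf P(J\text{ is bad})\le M^{-k-1}. \tag{A5}$$

If $\operatorname{card}J\le m/M$, the probability that $J$ contains $i_0,\dots,i_k$ is at most $M^{-k-1}$.

Otherwise, $J$ contains at least $5k^2M^2-k-1\ge4.5k^2M^2$ other indices. The probability that they miss one of the $T$ half-spaces is at most $Te^{-1.8kM}$. Using $\ln x\le x/e$, we get

$$\ln T+(k+1)\ln M\le\ln(2.5k)+(k+2)\ln M\le k+3kM/e<1.8kM.$$

This proves (A5).

The collection $\mathcal C\cup\{I\}$ has at most $M^k$ members, so it contains a bad one with probability at most $1/M$. We can therefore fix an assignment for which this probability, now taken over $\mathcal C$ alone, is at most $1/M<1$. For a deterministic catalog it is then $0$. In all cases $I$ is not bad. It is therefore complete, and $(S_i)_{i\in I}$ is a staircase.

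Now let iteration $n$ be $\delta$-greedy in a set $J$ that is not bad. If $J$ is complete, the iteration is $\delta$-greedy. Otherwise, $J$ misses some $i_\ell$. Consider $c=(z_1,k\eta e_\ell)$. For $\ell'\ne\ell$,

$$\langle k\eta e_\ell\mid e_{\ell'}\rangle+\eta(1/\theta_1-1/\theta_N)\le-\eta+\eta=0.$$

Hence $c\in\bigcap_{i\in I_n}S_i$. In addition, $\|c\|\le(\sqrt{2k}+k)\theta_1\le\gamma\theta_1$. In both cases, Proposition 1 supplies the hypothesis of Proposition 2. ◊

*Proof of Theorem 3:* Construct $Z$ with $\delta=1/16$, and put $S_1=Z$ and $S_2=\{z\mid v_k\le1/\theta_N\}$. Then $z_N\in S$, and (14) holds with $\eta=1$ and $c_j=z_j$. For any $a$, the coordinates of $P_1(a)$ satisfy

$$\tau_k\le\|a\|+\nu(a)\qquad\text{and}\qquad v_k\le1/\theta_N+2\nu(a).$$

Proposition 3 thus gives (15), and the two sets form a staircase.

Consider iteration $n$, with the notation of Proposition 1 and its proof, and put $u_i=0$ for $i\notin I_n$. Let $S_i$ be a remotest set and $S_{i'}$ the other one. The vector $\Delta$ is the sum of two vectors of norms $u_i$ and $u_{i'}$.

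If $u_{i'}\ge3u_i$, then $\|\Delta\|\ge u_{i'}-u_i\ge(u_i+u_{i'})/2$. By (A1),

$$\|\Delta\|^2\le2(u_i+u_{i'})\rho_i\le4\|\Delta\|\rho_i.$$

Hence (12) holds for every $c\in S_i$. The set $S_i$ meets $B(0,\gamma\theta_1)$, because $z_1\in S_1$ and $0\in S_2$.

If $u_{i'}<3u_i$, take any $c$ with $\nu(c)\le\sqrt\delta\,\nu(a_n)/2=\rho_i/8$. The left side of (11) is at most $4u_i\nu(c)\le u_i\rho_i/2$, so (11) and (12) hold.

In both cases the hypothesis of Proposition 2 is satisfied. ◊

*Proof of Proposition 6:* We prove the following statement by induction on $\operatorname{card}E$. *Let $(b_i)_{i\in E}$ be linearly independent, and suppose that*

$$a_0=c+\sum_{i\in E}y_ib_i,\qquad\text{where }y_i>0\text{ and }g_i(c)\ge0\text{ for all }i\in E. \tag{A6}$$

*Then $c$ can be reached from $a_0$ in at most $\operatorname{card}E$ iterations, with blocks contained in $E$, equal weights, and $\lambda_n\le L_n$.*

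This suffices. Indeed, $a_0-P_S(a_0)$ is a nonnegative combination of the normals that are active at $P_S(a_0)$. By Carathéodory's theorem, (A6) then holds for $c=P_S(a_0)$ with $\operatorname{card}E\le D$.

The case $E=\varnothing$ is trivial. Otherwise, for $x$ in the unit simplex of $\mathbb R^E$, define

$$u=\frac x{\max_i(x_i/y_i)},\qquad a=c+\sum_iu_ib_i,\qquad\mu=\frac{\sum_iu_ig_i(a)}{\sum_iu_i^2},\qquad\zeta_i=\mu u_i-g_i(a).$$

These quantities depend continuously on $x$, and $\sum_ix_i\zeta_i=0$. Moreover,

$$\sum_iu_ig_i(a)=\sum_iu_ig_i(c)+\|a-c\|^2\ge\|a-c\|^2>0, \tag{A7}$$

so that $\mu>0$.

Put $\zeta_i^+=\max\{\zeta_i,0\}$. By Brouwer's theorem, the map $x\mapsto(x+\zeta^+)/(1+\sum_i\zeta_i^+)$ has a fixed point. At this point $\zeta^+$ is a multiple of $x$, whence $\sum_i(\zeta_i^+)^2=\sum_i\zeta_i^+\zeta_i=0$. Thus $\zeta_i\le0$ for every $i$. Together with $\sum_ix_i\zeta_i=0$, this gives

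$$g_i(a)\ge0\ \text{ for }i\in E,\qquad g_i(a)=\mu u_i\ \text{ for }i\in J=\{i\mid u_i>0\}.$$

Consider an iteration at $a$ with block $J$ and equal weights. The average of the vectors $P_i(a)-a$ is $\mu(c-a)/\operatorname{card}J$. Hence the relaxation $\lambda=(\operatorname{card}J)/\mu$ leads from $a$ to $c$. By (3) and (A7), the extrapolation parameter equals

$$\lambda\,\frac{\sum_iu_ig_i(a)}{\|a-c\|^2}\ge\lambda.$$

Finally, $u_i\le y_i$ for all $i$, with equality for at least one. Thus (A6) holds with $a$ in place of $c$, the coefficients $y_i-u_i$, and the smaller set $\{i\in E\mid u_i<y_i\}$. This completes the induction.

For the last assertion, take the constraints $a^{(1)}\ge1$ and $a^{(i+1)}\ge a^{(i)}$ for $1\le i<D$, and start at $0$. By induction, only the first $n$ coordinates of $a_n$ can be nonzero. Every point of $S$, however, satisfies $a^{(D)}\ge1$. ◊

*Proof of Theorem 4:* Put $Q=2^{2^{k-1}}$. The point with $v=1/Q$ and $x_i=4^{2^{i-1}}v$ lies in all the sets, and $0\notin S$. We may assume that $N\ge1$. We show that (20) is an $(N,4,\delta)$-staircase with $\eta=1$.

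Here $q=8000^2/\delta<2^{26}/\delta$, so (21) gives $\theta_N^2\le q^{2N}\le Q$. The point $c_j=(0,\dots,0,\theta_j,1/\theta_j)$ violates only $S_1$, and its distance to $S_1$ is $4/(\sqrt{17}\,\theta_j)$. Thus (14) holds.

To prove (15), fix $a$ and put $\nu=\nu(a)$ and $\bar v=v+\nu$. We may assume that $\|a\|\le\theta_N$, since (15) is clear otherwise. Because $d(a,S_{k+1})\le\nu$, we have $\bar v>0$ and $(\|a\|+\nu)\bar v\ge1$. It is therefore enough to show that

$$\bar v\le\max\{10\nu,1/\theta_N\}, \tag{A8}$$

as the right side is at most $4(1/\theta_N+3\nu)$.

Suppose that $\bar v>10\nu$, and put $\beta_i=(x_i-\nu)/\bar v$. From $d(a,S_1)\le\nu$ we get

$$\beta_1\ge4-(5+\sqrt{17})\,\nu/\bar v>3.$$

If $\beta_{i-1}\ge3$, then $x_{i-1}>\nu$, and $d(a,S_i)\le\nu$ gives $(x_{i-1}-\nu)^2\le\bar v(x_i+\nu)$. Hence $\beta_i\ge\beta_{i-1}^2-1/5$, which implies $\beta_i-1\ge(\beta_{i-1}-1)^2$.

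By induction, $\beta_k\ge Q$. Consequently,

$$\bar v\le\|a\|/Q\le\theta_N/Q\le1/\theta_N.$$

This proves (A8), and Proposition 2 applies. ◊

## Appendix B
## Acronyms

EMOPSP: Extrapolated method of parallel subgradient projections [6]. With exact projections, its orbits satisfy (2), (6), and (7).

EPPM: Extrapolated parallel projection method [24], that is, (2) with $I_n=I$ and fixed weights.
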